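# THE LOCAL FUZZY SUM RULE FOR SUBMODULAR FUNCTIONS AND REFLEXIVITY OF BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the strong fuzzy sum rule holds, with no qualification condition, at every local minimum of a finite sum of lower semicontinuous submodular functions on a reflexive Banach lattice. It fails for two such functions on every nonreflexive Banach lattice. If the lattice is superreflexive, or is reflexive and ordered by an unconditional basis, the rule extends to all Fréchet subderivatives of the sum and admits an additional locally Lipschitz summand. In reflexive lattices we also obtain a Clarke–Ledyaev inequality with the ordinary infimum, for submodular functions and closed bounded convex sublattices.

Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball, and functions take values in $\bar R:=R\cup\{+\infty\}$. Suppose $f$ is finite at $x$. The Fréchet subdifferential $D_Ff(x)$ consists of those $x^*\in X^*$ for which
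$$f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)\qquad\text{as } h\to0 .$$
If the error term can be taken to be $C\|h\|^{1+s}$, where $s\in(0,1]$, we write $x^*\in D_{H(s)}f(x)$. For counterexamples we use the larger set $\partial f(x)$ of all $x^*$ such that
$$\langle x^*,h\rangle\le\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}{t}\qquad\text{for every } h\in X .$$
It contains every bornological subdifferential, as well as the set $\partial_Gf(x)$ of [VZ].

Let $f_1,\dots,f_N$ be finite at $\bar x$. We call $x^*$ a *fuzzy sum* for these functions at $\bar x$ if, for every $\varepsilon>0$, there are $x_n\in X$ and $x_n^*\in D_Ff_n(x_n)$, $n=1,\dots,N$, with
$$\|x_n-\bar x\|<\varepsilon,\qquad |f_n(x_n)-f_n(\bar x)|<\varepsilon,\qquad \Big\|x^*-\sum_{n=1}^Nx_n^*\Big\|<\varepsilon .$$
In this language, the classical strong fuzzy sum rules of Ioffe [I] and Fabian [F] read as follows (see also [M, Theorem 2.33]).

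**Theorem 0.** *Let $X$ be an Asplund space, and let $f_1,\dots,f_N$ be lower semicontinuous and finite at $\bar x$. Assume that $X$ is finite dimensional, or that all but one of the $f_n$ are Lipschitz near $\bar x$. Then every element of $D_F(f_1+\dots+f_N)(\bar x)$ is a fuzzy sum at $\bar x$.*

Vanderwerff and Zhu [VZ] proved that lower semicontinuity alone does not give this conclusion in any infinite dimensional Banach space, even for $x^*=0$ at a minimum of the sum. An independent example is due to Deville and Ivanov [DI]. The standard remedy is a decoupling condition, which requires that the infimum of the sum not drop when the summands are evaluated at different points whose mutual distances tend to zero. Such conditions were developed in [BI], [BZ] and [La], and more recently in [KM], [FKM] and [HKL]. They hold when all but one of the summands are uniformly continuous, or when one summand has compact level sets. In reflexive spaces weak lower semicontinuity of all the summands also suffices.

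Our question comes from the example in [VZ]. Its functions are built from the term $-\|y\|_\infty$ on the positive cone of a basis, and the rule fails because one can always increase a largest coordinate of $y$. For the coordinatewise order this term is supermodular. Can the rule also fail for functions that satisfy the opposite lattice inequality? We have not found this question in the literature. Theorem 1 shows that the answer depends only on whether the space is reflexive.

**Definition.** A function $f$ on a Banach lattice $X$ is *submodular* if
$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y)\qquad\text{for all } x,y\in X .$$
A subset of $X$ is a *sublattice* if it is closed under $\vee$ and $\wedge$. It need not be convex.

Submodularity is preserved by sums, translations, the reflection $x\mapsto-x$, and the addition of linear functionals. On $L_p(\mu)$, every integral functional $\int\varphi(\omega,x(\omega))\,d\mu$ with a nonnegative normal integrand is lower semicontinuous and submodular. The measure of the support of $x$ is an example. The class also contains the Dirichlet energy, the total variation, and the indicator functions of closed sublattices. The latter express obstacle constraints, discrete values, monotonicity, and measurability with respect to a sub-$\sigma$-field. Thus submodular functions need be neither continuous nor weakly lower semicontinuous.

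**Theorem 1.** *For a Banach lattice $X$ the following are equivalent.*

*(a) $X$ is reflexive.*

*(b) If $f_1,\dots,f_N$ are lower semicontinuous, submodular and finite at $\bar x$, and $s\in(0,1]$, then every element of $D_{H(s)}(f_1+\dots+f_N)(\bar x)$ is a fuzzy sum at $\bar x$. In particular, $0$ is a fuzzy sum whenever $f_1+\dots+f_N$ attains a local minimum at $\bar x$.*

*(c) If $f_1,f_2$ are lower semicontinuous and submodular, and $f_1+f_2$ attains a finite global minimum at $0$, then*
$$\inf\{\|x_1^*+x_2^*\| : x_n\in X,\ x_n^*\in\partial f_n(x_n),\ n=1,2\}=0 .$$

We use three standard facts about Banach lattices; see [AB, Chapter 4].

(L1) In a reflexive Banach lattice every norm bounded monotone sequence converges in norm.

(L2) If $Z$ is a reflexive Banach lattice, $\varphi\in Z^*_+$ and $\eta>0$, then there is $u\in Z_+$ such that $\langle\varphi,(y-u)^+\rangle\le\eta$ for all $y\in B_Z\cap Z_+$.

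(L3) Every nonreflexive Banach lattice has a closed vector sublattice that is lattice isomorphic to $c_0$ or to $\ell_1$.

We also use the elementary inequality
$$|x\vee y-x'\vee y'|\le|x-x'|\vee|y-y'| \tag{1}$$
and its analogue for $|x\wedge y-x'\wedge y'|$.

The proof needs three lemmas. The first is an approximate form of the fact that the minimizers of a submodular function form a sublattice [T]. Its proof uses suprema of tails, as in a familiar proof of the Hahn decomposition. The second is the classical rearrangement, or uncrossing, inequality (compare [Lz], [Lo]). In all three, $Z$ is a reflexive Banach lattice.

**Lemma 1.** *Let $F$ be lower semicontinuous and submodular on $Z$. Let $L_1\supset L_2\supset\cdots$ be closed bounded sublattices, and assume that $F$ is bounded below on $L_1$. Then*
$$\inf_{\bigcap_jL_j}F=\lim_{j\to\infty}\inf_{L_j}F .$$

*Proof.* Call the limit $m$. The left side is at least $m$, so we may assume $m<\infty$. After passing to a subsequence, $F\ge m-2^{-j}$ on $L_j$. Choose $y^j\in L_j$ with $F(y^j)\le m+2^{-j}$, and put $w^{i,k}=y^i\vee\dots\vee y^k\in L_i$ for $i\le k$. If $i<k$, then $y^i\wedge w^{i+1,k}\in L_i$, and so
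$$F(w^{i,k})\le F(w^{i+1,k})+F(y^i)-F(y^i\wedge w^{i+1,k})\le F(w^{i+1,k})+2^{1-i}.$$
Hence $F(w^{i,k})\le m+2^{2-i}$. By (L1), $w^{i,k}$ converges as $k\to\infty$ to some $w^i\in L_i$, and $F(w^i)\le m+2^{2-i}$. The sequence $(w^i)$ is bounded and decreasing, so it converges to some $w\in\bigcap_iL_i$. Lower semicontinuity gives $F(w)\le m$. □

**Lemma 2.** *Let $F$ be submodular on $Z$, and let $y^1,\dots,y^k\in Z$. The sublattice generated by these points contains a chain $q^1\ge\dots\ge q^k$ with*
$$\sum_{i=1}^kq^i=\sum_{i=1}^ky^i\qquad\text{and}\qquad\sum_{i=1}^kF(q^i)\le\sum_{i=1}^kF(y^i).$$

*Proof.* Replacing two entries of the list by their supremum and infimum preserves the sum of the entries and does not increase the sum of the values of $F$. Do this for the first entry and each of the others in turn, always keeping the supremum in first place. The first entry then dominates all the others. Apply induction to the remaining $k-1$ entries. □

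**Lemma 3.** *Let $a>0$, and let $r_m>0$ tend to $0$. Suppose that $z^m$ is the supremum of at most $a/r_m$ elements of $Z_+\cap r_mB_Z$. Then $z^m\to0$ weakly, and $\|z^m\wedge b\|\to0$ for every $b\in Z_+$.*

*Proof.* Given $\varphi\in Z_+^*$ and $\eta>0$, choose $u$ as in (L2). Write $z^m=\bigvee_iy^i$. Then $z^m\le r_mu+\sum_i(y^i-r_mu)^+$, and therefore
$$0\le\langle\varphi,z^m\rangle\le r_m\langle\varphi,u\rangle+a\eta .$$
Since positive functionals span $Z^*$, it follows that $z^m\to0$ weakly.

Next apply (L2) in $Z^*$, regarding $b$ as a functional. This gives $\psi\in Z_+^*$ with $\langle(y^*-\psi)^+,b\rangle\le\eta$ for all $y^*\in B_{Z^*}\cap Z_+^*$. For such $y^*$ we have $\langle y^*,z^m\wedge b\rangle\le\langle\psi,z^m\rangle+\eta$. Hence $\limsup_m\|z^m\wedge b\|\le\eta$. □

Decoupling can lower the infimum of a sum of submodular functions on every ball, as an example after the proof will show. What we prove is that the loss on a ball of radius $r$ is $o(r)$. If it were at least $cr$ for arbitrarily small $r$, suprema of about $a/r$ well chosen points would produce a loss proportional to $a$ at a fixed radius $a$. These suprema are asymptotically disjoint from every fixed vector. Submodularity then transfers the loss to a point of Fréchet subdifferentiability, where it is impossible.

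*Proof of Theorem 1.* (a) ⇒ (b). By translating, subtracting constants, and subtracting the given subderivative from $f_1$, we may assume that $\bar x=0$, that $f_n(0)=0$ for all $n$, and that
$$\sum_{n=1}^Nf_n(x)\ge-C\|x\|^{1+s}\qquad\text{for all $x$ near } 0, \tag{2}$$
where $C\ge0$. We must show that $0$ is a fuzzy sum.

Give $Z=X^N$ the product order and the maximum norm. It is a reflexive Banach lattice. For $y=(y_1,\dots,y_N)\in Z$ put
$$F(y)=\sum_{n=1}^Nf_n(y_n),\qquad d(y)=\max_{n,n'}\|y_n-y_{n'}\| .$$
The function $F$ is lower semicontinuous and submodular, and $F(0)=0$.

Fix $c>0$. Call $r>0$ *bad* if for every $\delta>0$ there is $y\in Z_+\cap rB_Z$ with $d(y)\le\delta$ and $F(y)<-cr$. In Steps 1 and 2 we show that no sufficiently small $r$ is bad.

We first fix some constants. Choose $\rho>0$ so that (2) holds on $\rho B_X$, that $F\ge-1$ on $\rho B_Z$, and that
$$\frac{4C\rho^s}{1-2^{-s}}\le\frac c8 . \tag{3}$$
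A proper lower semicontinuous function on an Asplund space has a Fréchet subderivative at some point [F]. Apply this to the function that equals $F$ on $Z_+$ and $+\infty$ elsewhere. We obtain $b\in Z_+$ with $F(b)<\infty$, a functional $b^*\in Z^*$, and $a\in(0,\rho/4]$ such that
$$F(b+h)\ge F(b)+\langle b^*,h\rangle-\frac c8\|h\|\qquad\text{for } h\in Z_+\cap aB_Z . \tag{4}$$
By lower semicontinuity at $0$, we may decrease $a$ so that also
$$F\ge-\frac{c\rho}{32}\qquad\text{on } aB_Z . \tag{5}$$

*Step 1. If $r\le a$ is bad, then some supremum $z$ of at most $a/r$ elements of $Z_+\cap rB_Z$ satisfies $F(z)\le-ca/4$.*

Choose $y^j\in Z_+\cap rB_Z$, $j\ge1$, with $d(y^j)\le4^{-j}$ and $F(y^j)<-cr$. By reflexivity we may assume that $y^j$ converges weakly to some $w\in Z_+\cap rB_Z$. Define
$$u=\sum_{j=1}^\infty2^j\sum_{n,n'}|y^j_n-y^j_{n'}|\in X_+,$$
$$L_J=\{y\in Z_+ : |y_n-y_{n'}|\le2^{-J}u\ \text{ for all } n,n'\}.$$
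By (1), the $L_J$ form a decreasing sequence of closed convex sublattices. The set $L_J$ contains $0$ and every $y^j$ with $j\ge J$. Every point of $\bigcap_JL_J$ has the form $(x,\dots,x)$. We claim that for some $J$ the following holds:
$$\text{for each } z\in L_J\cap aB_Z \text{ there is } j\ge J \text{ with } F(z\wedge y^j)\ge-cr/2 . \tag{6}$$

By Mazur's theorem, for each $J\ge1$ there is a convex combination $\bar y^J$ of $\{y^j:j\ge J\}$, with rational coefficients, such that $\|\bar y^J-w\|\le2^{-J}r$. Put
$$v=w+\sum_{J=1}^\infty|\bar y^J-w| .$$
Then $\|v\|\le2r$, and $\bar y^J\le v$ for all $J$. Let $P$ be the largest integer with $2^{P+1}r\le\rho$. Then $P\ge1$ and $2^{-P}<4r/\rho$.

For $1\le p\le P$ the order interval $[0,2^pv]$ lies in $2^{p+1}rB_Z\subset\rho B_Z$. Apply Lemma 1 to the sublattices $L_J\cap[0,2^pv]$, $J\ge1$, and use (2) on their intersection. Since there are only finitely many $p$, we find a single $J$ such that
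$$F\ge-C(2^{p+1}r)^{1+s}-\frac{cr}8\qquad\text{on } L_J\cap[0,2^pv],\quad p=1,\dots,P . \tag{7}$$
Write $\bar y^J=\frac1k\sum_{l=1}^ky^{j_l}$, where $j_l\ge J$ and repetitions are allowed.

Let $z\in L_J\cap aB_Z$. Apply Lemma 2 to the points $z\wedge y^{j_l}$, $l=1,\dots,k$. The resulting chain $q^1\ge\dots\ge q^k$ lies in $L_J\cap[0,z]$, and
$$iq^i\le\sum_{l=1}^kq^l=\sum_{l=1}^kz\wedge y^{j_l}\le kv .$$
If $2^{-p}k<i\le2^{1-p}k$ with $1\le p\le P$, then $q^i\le2^pv$, so (7) applies to $q^i$. For each $p$ there are at most $2^{1-p}k$ such indices. At most $2^{-P}k$ indices remain, and for these (5) applies because $0\le q^i\le z$. Using (3), we obtain
$$
\begin{aligned}
\frac1k\sum_{l=1}^kF(z\wedge y^{j_l})&\ge\frac1k\sum_{i=1}^kF(q^i)\\
&\ge-\frac{cr}8-C\sum_{p=1}^P2^{1-p}(2^{p+1}r)^{1+s}-2^{-P}\frac{c\rho}{32}\\
&\ge-\frac{cr}8-\frac{4Cr\rho^s}{1-2^{-s}}-\frac{cr}8\ \ge\ -\frac{3cr}8 .
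\end{aligned}
$$
Thus one of the indices $j_l$ satisfies (6), and the claim is proved.

If $z$ and $j$ are as in (6) and $F(z)<\infty$, then $z\vee y^j\in L_J$, $\|z\vee y^j\|\le\|z\|+r$, and
$$F(z\vee y^j)\le F(z)+F(y^j)-F(z\wedge y^j)\le F(z)-\frac{cr}2 .$$
Starting from $z=0$, we can therefore repeat this operation $M=\lfloor a/r\rfloor$ times. Since $M\ge a/(2r)$, the final point satisfies $F(z)\le-Mcr/2\le-ca/4$.

*Step 2. No sufficiently small $r$ is bad.*

Otherwise there are bad numbers $r_m\le a$ tending to $0$. Let $z^m$ be the corresponding points from Step 1, so that $\|z^m\|\le a$. We have $b\vee z^m=b+h^m$, where $h^m=z^m-b\wedge z^m\in Z_+\cap aB_Z$. By Lemma 3, $b\wedge z^m\to0$ in norm and $h^m\to0$ weakly. Submodularity and (4) give
$$-\frac{ca}4\ge F(z^m)\ge F(b+h^m)-F(b)+F(b\wedge z^m)\ge\langle b^*,h^m\rangle-\frac{ca}8+F(b\wedge z^m).$$
The lower limit of the right side is at least $-ca/8$. This is a contradiction.

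*Step 3. Construction of the subderivatives.*

Let $\theta\in(0,1)$. Apply Step 2 with $c=\theta/2$ to the functions $f_n$, and also to the functions $f_n(-\,\cdot)$, which satisfy the same assumptions. For $y\in Z$ we have $\|y^\pm\|\le\|y\|$ and $d(y^\pm)\le d(y)$. Submodularity gives $F(y)\ge F(y^+)+F(-y^-)$. Hence there are $r\in(0,\theta)$ and $\delta>0$ such that each $f_n\ge-\theta$ on $rB_X$ and
$$F(y)\ge-\theta r\qquad\text{whenever } \|y\|\le r \text{ and } d(y)\le\delta . \tag{8}$$

The rest is the usual penalization argument (compare [La]). Put $G=F+(N/\delta)d$. If $\|y\|\le r$ and $d(y)>\delta$, then $G(y)\ge-N\theta+N>0$. Together with (8), this shows that $G\ge-\theta r$ on $rB_Z$. Also $G(0)=0$. Ekeland's principle gives $\hat y$ with $\|\hat y\|\le r/2$ and $G(\hat y)\le0$ that minimizes $F+H$ over $rB_Z$, where
$$H(y)=(N/\delta)\,d(y)+2\theta\|y-\hat y\| .$$
Since $H$ is Lipschitz, Theorem 0 applies in $Z$. It gives points $y,y'$ and subderivatives $y^*\in D_FF(y)$, $h^*\in D_FH(y')$ with
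$$\|y\|<r,\qquad F(y)<F(\hat y)+\theta\le\theta,\qquad\|y^*+h^*\|<\theta .$$

Write $y=(x_1,\dots,x_N)$ and $y^*=(x_1^*,\dots,x_N^*)$. Then $x_n^*\in D_Ff_n(x_n)$ and $\|x_n\|<\theta$. Each $f_n(x_n)$ is at least $-\theta$, and their sum is less than $\theta$, so $|f_n(x_n)|\le N\theta$. The function $d$ is invariant under translation by $(x,\dots,x)$, and therefore $|\langle h^*,(x,\dots,x)\rangle|\le2\theta\|x\|$ for all $x\in X$. It follows that $\|\sum_nx_n^*\|\le3\theta$. As $\theta$ is arbitrary, (b) holds.

(b) ⇒ (c). This is immediate, because $D_Ff(x)\subset\partial f(x)$.

(c) ⇒ (a). Let $T:E\to X$ be a lattice isomorphism onto a closed vector sublattice, and let $g$ be lower semicontinuous and submodular on $E$. Define $f=g\circ T^{-1}$ on $T(E)$ and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous and submodular, and $T^*\partial f(Tx)\subset\partial g(x)$. By (L3), it is therefore enough to show that (c) fails in $c_0$ and in $\ell_1$. In both cases $e_k$ denotes the $k$-th unit vector.

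In $c_0$, consider the closed sublattices
$$C_1=\{x : x(2k-1)\le x(2k)\text{ for all } k\ge1\},$$
$$C_2=\{x : x(2k)\le x(2k+1)\text{ for all } k\ge1\}.$$
Let $f_1(x)=-x(1)$ on $C_1$ and $f_2=0$ on $C_2$, with both functions equal to $+\infty$ elsewhere. A point of $C_1\cap C_2$ is a nondecreasing null sequence, so its first coordinate is nonpositive. Thus $f_1+f_2$ attains its minimum at $0$.

Let $x_n^*\in\partial f_n(x_n)$, $n=1,2$, and put $\sigma_k=e_1+\dots+e_k$. The set $C_1$ is invariant under translations along $\sigma_{2k}$, and $C_2$ under translations along $\sigma_{2k+1}$. Hence $\langle x_1^*,\sigma_{2k}\rangle=-1$ and $\langle x_2^*,\sigma_{2k+1}\rangle=0$. Consequently
$$\langle x_1^*+x_2^*,\sigma_{2k}\rangle=-1-\langle x_2^*,e_{2k+1}\rangle\to-1,$$
and $\|x_1^*+x_2^*\|\ge1$.

For $\ell_1$ we adapt the construction of [VZ], replacing the largest coordinate by the sum of the coordinates. Identify $\ell_1$ with $R\times\ell_1$. Let $f_2$ be the indicator function of $\{0\}\times\ell_1$. Let $\chi_k$ be the characteristic function of $[1/k,\infty)$, and put
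$$f_1(t,z)=\begin{cases}-\sqrt t-\displaystyle\sum_{k=1}^\infty\chi_k(t)\,z(k)&\text{if } t\ge0 \text{ and } z\ge0;\\[2pt] +\infty&\text{otherwise.}\end{cases} \tag{9}$$
Each $\chi_k(t)z(k)$ is a product of nondecreasing functions of two different coordinates, so its negative is submodular. Hence $f_1$ is submodular. The series is $1$-Lipschitz in $z$, uniformly in $t$. For fixed $z\ge0$ it is upper semicontinuous in $t$, by Fatou's lemma. Hence $f_1$ is lower semicontinuous. The sum $f_1+f_2$ vanishes on its domain, which contains $0$.

Because of the square root, $\partial f_1(0,z)$ is empty. If $t>0$, $x_1^*\in\partial f_1(t,z)$ and $k\ge1/t$, then $\langle x_1^*,(0,e_k)\rangle\le-1$. Every subderivative $x_2^*$ of $f_2$ vanishes on $\{0\}\times\ell_1$. So again $\|x_1^*+x_2^*\|\ge1$. □

Two variants of (9) on $R\times\ell_2$ show where Theorem 1 stands. In both, $f_2$ is the indicator function of $\{0\}\times\ell_2$.

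First replace $z(k)$ by $z(k)^2$. The pair is still lower semicontinuous and submodular, and its sum has minimum $0$, so Theorem 1 applies. However,
$$f_1(1/k,re_k)+f_2(0,re_k)<-r^2\qquad\text{for all } r>0 \text{ and all } k .$$
Thus decoupling lowers the infimum on every neighborhood of $0$. In particular, submodularity does not imply the uniform lower semicontinuity conditions mentioned after Theorem 0, and the bound $-\theta r$ in (8) cannot be replaced by $0$.

Next replace the series by $\max_k\chi_k(t)z(k)$. This is essentially the example of [VZ]. Testing at an index where the maximum is attained gives $\|x_1^*+x_2^*\|\ge1$ as before. So even in Hilbert space it is not enough that all but one of the summands be submodular.

We now turn to two consequences of the preceding arguments. The first passes from Hölder to Fréchet subderivatives and allows one Lipschitz summand that is not submodular. It applies to all the spaces $L_p(\mu)$ with $1<p<\infty$.

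**Theorem 2.** *Let $X$ be a Banach lattice that is either superreflexive, or reflexive and ordered by a $1$-unconditional basis. Let $f_1,\dots,f_N$ be lower semicontinuous, submodular and finite at $\bar x$, and let $f_0:X\to R$ be locally Lipschitz. Then every element of $D_F(f_0+f_1+\dots+f_N)(\bar x)$ is a fuzzy sum for $f_0,\dots,f_N$ at $\bar x$.*

*Proof.* Put $f=f_1+\dots+f_N$. By lower semicontinuity of the summands,
$$x\to\bar x\ \text{ and }\ f(x)\to f(\bar x)\quad\text{imply}\quad f_n(x)\to f_n(\bar x),\quad n=1,\dots,N . \tag{10}$$
Apply Theorem 0 to $f_0$ and $f$. In view of (10), it remains to show that, at an arbitrary point $\bar x$ where $f$ is finite, each $x^*\in D_Ff(\bar x)$ is a fuzzy sum for $f_1,\dots,f_N$.

Suppose first that $X$ is superreflexive. By Pisier's renorming theorem [P] and the Borwein–Preiss principle [BP], there are $s\in(0,1]$ and $K>0$ with the following property. If $g$ is lower semicontinuous, $\alpha,\lambda>0$, and $g(\bar x)<\inf g+\alpha$, then there is $x$ such that $\|x-\bar x\|<\lambda$, $g(x)<\inf g+\alpha$, and $D_{H(s)}g(x)$ contains an element of norm at most $K\alpha/\lambda$.

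Given $\theta>0$, let $g=f-x^*$ on $\bar x+rB_X$ and $g=+\infty$ elsewhere. For all small $r$ we may take $\alpha=\theta r$ and $\lambda=r$. We obtain a point $x$ with $\|x-\bar x\|<r$ and $|f(x)-f(\bar x)|\le(\theta+\|x^*\|)r$, at which $D_{H(s)}f(x)$ contains an element within $K\theta$ of $x^*$. Now apply Theorem 1 at $x$ and use (10).

Suppose next that $X$ is reflexive and ordered by a $1$-unconditional basis. We repeat the proof of (a) ⇒ (b), with the same normalization and notation. Conditions (2) and (3) were used only to establish (6). In their place, choose $\rho$ so that $F\ge-1$ on $\rho B_Z$ and $f(x)\ge-c\|x\|/4$ on $\rho B_X$.

In Step 1, Lemma 1 then gives $J$ such that $F\ge-cr/3$ on $L_J\cap[0,w]$. Since $L_J$ is closed and convex, $w\in L_J$. Let $z\in L_J$. The sequence $z\wedge y^j$ converges coordinatewise to $z\wedge w$ and lies in $[0,z]$, so it converges in norm. Therefore
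$$\liminf_{j\to\infty}F(z\wedge y^j)\ge F(z\wedge w)\ge-cr/3 .$$
This proves (6), and the rest of the argument is unchanged. □

For instance, let $X$ be as in Theorem 2, and let $\bar x$ be a local minimizer of a locally Lipschitz function $f_0$ over an intersection of closed sublattices $C_1,\dots,C_N$. Then for every $\varepsilon>0$ there are $x_0\in X$ and $x_n\in C_n$, all within $\varepsilon$ of $\bar x$, such that
$$0\in D_Ff_0(x_0)+\sum_{n=1}^NN_F(C_n,x_n)+\varepsilon B_{X^*},$$
where $N_F$ is the Fréchet normal cone. No constraint qualification is needed. We do not know whether Theorem 2 holds in every reflexive Banach lattice.

The second consequence concerns the multidirectional mean value inequality of Clarke and Ledyaev [CL]. In infinite dimensions its hypothesis involves the infimum of $f$ over shrinking neighborhoods of a set $Y$. It is shown in [VZ] that the infimum over $Y$ itself does not suffice in general. For submodular functions and sublattices it does.

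**Theorem 3.** *Let $X$ be a reflexive Banach lattice, and let $Y\subset X$ be a nonempty closed bounded convex sublattice. Let $f$ be lower semicontinuous, submodular and finite at $x$, and put $W=\operatorname{co}(\{x\}\cup Y)$. Assume that $f$ is bounded below on $W+hB_X$ for some $h>0$, and that $\inf_Yf-f(x)>r$. Then for every $\varepsilon>0$ there are $z\in W+\varepsilon B_X$ and $z^*\in D_Ff(z)$ such that $\langle z^*,y-x\rangle>r$ for all $y\in Y$.*

*Proof.* Zhu's theorem [Z] (see also [VZ, Theorem 5]) gives this conclusion, without any lattice assumptions, when $\inf_Yf$ is replaced by
$$m=\lim_{\eta\downarrow0}\ \inf_{Y+\eta B_X}f .$$
It holds in every space with a Fréchet smooth equivalent norm, and so in every reflexive space. It is therefore enough to show that $\inf_Yf\le m$, and we may assume $m<\infty$.

Choose $x^j\in X$ and $y^j\in Y$ with $\|x^j-y^j\|\le4^{-j}h$ and $f(x^j)\le m+1/j$. Put $u=\sum_{j\ge1}2^j|x^j-y^j|$, so that $\|u\|\le h$. Let $L_j$ be the closure of $Y+[-2^{-j}u,2^{-j}u]$. By (1), the $L_j$ form a decreasing sequence of closed bounded sublattices of $X$. They lie in $Y+hB_X$, their intersection is $Y$, and $x^j\in L_j$. Lemma 1 now gives $\inf_Yf=\lim_j\inf_{L_j}f\le m$. □

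## References

[AB] C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, Dordrecht, 2006.

[BI] J. M. Borwein and A. D. Ioffe, Proximal analysis in smooth spaces, *Set-Valued Anal.* **4** (1996), 1–24.

[BP] J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[BZ] J. M. Borwein and Q. J. Zhu, Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity, *SIAM J. Control Optim.* **34** (1996), 1568–1591.

[CL] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* **344** (1994), 307–324.

[DI] R. Deville and M. Ivanov, Smooth variational principles with constraints, *Arch. Math. (Basel)* **69** (1997), 418–426.

[F] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.

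[FKM] M. Fabian, A. Y. Kruger and P. Mehlitz, Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited, *J. Math. Anal. Appl.* **532** (2024), 127985.

[HKL] A. Hantoute, A. Y. Kruger and M. A. López, Optimality conditions and subdifferential calculus for infinite sums of functions, arXiv:2409.00573.

[I] A. D. Ioffe, Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps, *Nonlinear Anal.* **8** (1984), 517–539.

[KM] A. Y. Kruger and P. Mehlitz, Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, *ESAIM Control Optim. Calc. Var.* **28** (2022), article 42.

[La] M. Lassonde, First-order rules for nonsmooth constrained optimization, *Nonlinear Anal.* **44** (2001), 1031–1056.

[Lz] G. G. Lorentz, An inequality for rearrangements, *Amer. Math. Monthly* **60** (1953), 176–179.

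[Lo] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, 235–257.

[M] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[P] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* **20** (1975), 326–350.

[T] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* **26** (1978), 305–321.

[VZ] J. Vanderwerff and Q. J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.* **126** (1998), 2691–2697.

[Z] Q. J. Zhu, Clarke–Ledyaev mean value inequalities in smooth Banach spaces, *Nonlinear Anal.* **32** (1998), 315–324.
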